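# A simple moment bound proves the memory-recall tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora et al. (2024) showed that a recurrent model needs $\Omega(N)$ bits of state to perform associative recall on inputs of length $N$. Their proof invokes the randomized communication lower bound for the index problem, which contains all of the difficulty. We give a self-contained proof that consists of one chain of three inequalities. It covers randomized models that err with probability $1/3$ and gives the same constant as the entropy method. It uses no communication complexity, entropy, codes or volume estimates. We also give short proofs of their lower bounds on the depth of gated convolutions, with no assumption on precision. When keys may repeat, we improve their $\Omega(\log\log N)$ depth bound to $\log N-O(1)$.

## 1 Introduction

A recurrent language model compresses its context into a state of fixed size, and this limits how much of the context it can recall. The main theorem of Arora et al. [1, Theorem 3.1] makes the limit precise: multi-query associative recall (MQAR) on length-$N$ inputs requires $\Omega(N)$ bits of state.

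For a deterministic model that never errs, this is the pigeonhole principle: different key-value tables must lead to different states. That argument is folklore, and we do not claim to shorten it. The reduction in [1] proves more, since it also applies to randomized models that are right only two times out of three. Here different tables can share a state, and the usual proofs need further tools. We therefore ask: *can the bounded-error theorem be proved as directly as the exact one?*

Our approach is to give the model a score that doubles with each correct answer. On $n$ random binary values, any fixed state has expected score at most $(3/2)^n$. A model with accuracy $2/3$ has expected score at least $2^{2n/3}$, which is exponentially larger. So the model must be choosing among exponentially many states.

1. **Memory.** We prove the main theorem of [1] in its bounded-error form (Theorem 3.1). Changing the base of the score gives the tradeoff at every accuracy (Corollary 3.2).
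2. **Depth.** We reprove and strengthen the lower bounds of [1] on the number of BaseConv layers (Theorems 3.3 and 3.4).

Appendix A contains complete proofs. They rely on no result from the papers we cite.

## 2 Preliminaries and Related Work

Logarithms are base 2. The vocabulary is $[c]=\{1,\dots,c\}$ with $c\ge2$. Tokens are encoded by an injective map $e:[c]\to\{0,1\}^d$.

**Recall.** The input to *associative recall* (AR) is $k_1,v_1,\dots,k_n,v_n,q$. If $q=k_j$ for some $j$, the model must output $v_j$. We only use inputs on which equal keys carry equal values.

The input to *MQAR* is a sequence of triples $(k_j,v_j,q_j)$. Each query is answered from the strictly earlier triples, and the output is the zero vector if no key matches.

An AR instance becomes an MQAR instance with $n+1$ triples if we insert a fixed dummy query after each pair and a fixed dummy pair before $q$. Our proofs for AR are unaffected by these fixed tokens, so they apply to MQAR as well. In both formats the input length satisfies $N\le 3n+3$.

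**Recurrent models.** As in [1], a recurrent model with $s$ bits of state reads an input $u$ by updating
$$Z^t=f^t(Z^{t-1},u[t])\in\{0,1\}^s .$$
Its output at time $t$ is a function of $Z^t$. All of these functions are arbitrary and may vary with $t$. In a *randomized* model, they and $Z^0$ may also depend on a seed that is independent of the input. The seed is not charged to the state.

**Gated convolutions.** A BaseConv layer [1, 2] maps
$$u\mapsto(uW+B_1)\odot(K*u+B_2),$$
where $\odot$ is the entrywise product and $*$ is columnwise convolution. The parameters $W,K,B_1,B_2$ do not depend on the input. A model stacks $L$ such layers and may pad the input to any inner dimension. It solves a recall task if its output at each query is the encoding of the answer.

**Memory lower bounds.** Like [1], Wen et al. [3] and Bhattamishra et al. [4] derive recall bounds from communication complexity. Jelassi et al. [5] use direct counting for the task of copying a whole string. The bounded-error index bound [6] behind [1] has three standard proofs.

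| Proof | Ingredients |
|---|---|
| Entropy [7, 8] | entropy inequalities, the chain rule, Fano's inequality |
| Hamming balls [9] | error reduction, fixing the coins, an averaging step, a volume estimate |
| Codes [10] | error reduction, fixing the coins, existence of good codes, decoding |
| This paper | convexity of $2^x$, the mean of a product of independent factors |

Zhou [11] and Wang et al. [12] recently obtained recall bounds for larger alphabets by information-theoretic arguments. The numerical bounds in Theorem 3.1 and Corollary 3.2 are the classical ones, and our contribution there is the shorter derivation.

**Borrowed ideas.** Bounding an exponential moment by a sum over all candidates is a standard device, familiar from Massart's finite class lemma [13]. The closest use we know is by Zamora [14], who combines Jensen's and Hoeffding's inequalities to bound random access codes over stabilizer states. We apply the device to the states of the model and evaluate the moment directly, so no concentration inequality is needed.

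For depth, the observation that each layer at most doubles the degree is from [1]. The sign argument in Theorem 3.3(a) is the classical bound on the VC dimension of a vector space of functions [15]. It is also classical that OR has full degree [16].

## 3 Double or Nothing: Lower Bounds for Recall

### 3.1 Memory

**Theorem 3.1.** *Let $c\ge n\ge2$. Suppose a recurrent model, possibly randomized, answers each AR instance with $n$ distinct keys correctly with probability at least $2/3$. Then its state size satisfies*
$$s\ \ge\ \frac n3\log\frac{32}{27}\ >\ \frac n{13}.$$
*In particular, AR and MQAR require $\Omega(N)$ bits of state.*

This is [1, Theorem 3.1]. The hypothesis $c\ge n$ is implicit there, since the hard instances also have $n$ distinct keys. Some such hypothesis is necessary, because a table with one entry per token solves AR in $O(c\log c)$ bits.

The proof only uses average accuracy, and it extends to all accuracies and alphabets. Let $H$ denote the binary entropy function.

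**Corollary 3.2.** *Let $c\ge n$, $2\le V\le c$ and $1/V\le p\le1$. Give the keys $1,\dots,n$ independent uniform values in $[V]$, and query a uniformly random key. A recurrent model that is correct with probability at least $p$ has*
$$s\ \ge\ n\big(\log V-H(p)-(1-p)\log(V-1)\big).$$

This is exactly the bound given by Fano's inequality, so the shorter proof loses nothing.

### 3.2 Depth

Next, we consider BaseConv models with arbitrary real parameters and arbitrary inner dimension.

**Theorem 3.3.** *Suppose an $L$-layer BaseConv model solves AR with $n$ pairs, under any encoding.*

*(a) If $c\ge n$ and the model is correct on all instances with distinct keys, then $2^L\ge \log n/\log(d+1)$.*

*(b) If the model is correct on all instances in which keys may repeat, then $2^L\ge n$.*

This implies [1, Theorem 3.4], which gives $L=\Omega(\epsilon\log\log N)$ when $d\le2^{(\log N)^{1-\epsilon}}$ and the parameters have $O(\log N)$ bits. Indeed, let $0<\epsilon\le1$ and let $N$ be large. Then $\log(d+1)\le2(\log N)^{1-\epsilon}$ and $\log n\ge\frac12\log N$, so either part yields
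$$L\ge\epsilon\log\log N-2.$$

The statement in [1] also allows $c<n$, where keys must repeat. The distinct-key instances in its proof do not reach that range, but part (b) does. Part (b) is consistent with the upper bound in [1, Appendix F], which assumes at most one match per query.

**Theorem 3.4.** *Suppose the token encodings include the image of $\{0,1\}^m$ under an injective affine map, where $m\ge1$. An $L$-layer BaseConv model that solves MQAR with at least two triples has $2^L\ge2m+1$.*

For the binary encoding with $d=\log c$, take $m=d$. The $m$-hot encoding writes a token as $m$ digits in base $c^{1/m}\ge2$ and encodes each digit by a one-hot vector. For this encoding, restrict each digit to $x_i\in\{0,1\}$, whose block $(1-x_i,x_i,0,\dots,0)$ is affine in $x_i$. These two cases give [1, Theorem 3.2 and Remark 3.3].

## 4 Conclusion

The bounded-error memory-recall tradeoff follows from comparing the model's expected score with the total expected score of all its states. The depth bounds for gated convolutions follow from one linear dependence and two alternating sums. None of these results needs communication complexity.

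## A Theoretical Results

### A.1 Lower Bound for Recurrent Models

**Proof of Theorem 3.1.** Draw $x$ uniformly from $\{1,2\}^n$. Let $Z$ be the state after the model reads the prefix $1,x_1,2,x_2,\dots,n,x_n$.

For each $z\in\{0,1\}^s$, let $y_i(z)$ be the model's answer if it resumes from state $z$ at this position and receives the query $i$. This answer may depend on the seed, but it does not depend on $x$. Put
$$A(z)=\#\{i\in[n]: y_i(z)=x_i\}.$$
The model's actual answer to query $i$ is $y_i(Z)$, so $\mathbb E\,A(Z)\ge 2n/3$.

For a fixed $z$ and a fixed seed, $2^{A(z)}$ is a product of $n$ independent factors. Each factor equals $2$ with probability at most $1/2$ and equals $1$ otherwise. Hence $\mathbb E\,2^{A(z)}\le(3/2)^n$ for every $z$, and
$$2^{2n/3}\ \le\ \mathbb E\,2^{A(Z)}\ \le\ \sum_{z\in\{0,1\}^s}\mathbb E\,2^{A(z)}\ \le\ 2^s\left(\tfrac32\right)^n. \tag{1}$$
The first inequality is convexity. The second holds because $2^{A(Z)}$ is one of the positive terms $2^{A(z)}$. Cubing (1) gives $2^{3s}\ge(32/27)^n$. ∎

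**Proof of Corollary 3.2.** Draw $x$ from $[V]^n$ instead, and replace the base $2$ of the score by any $t\ge1$. Each factor now has mean at most $1+(t-1)/V$, so (1) becomes
$$t^{pn}\le2^s\Big(1+\frac{t-1}{V}\Big)^n .$$
If $p<1$, take $t=p(V-1)/(1-p)$, which is at least $1$. The bracket then equals $(V-1)/(V(1-p))$, and taking logarithms gives the claim. If $p=1$, let $t\to\infty$ to get $2^s\ge V^n$. ∎

### A.2 Lower Bounds on the Number of Layers

**Setup.** Choose tokens $a,b$ and a coordinate $j$ with $e(a)_j=1$ and $e(b)_j=0$. By *the output* we mean coordinate $j$ of the model's answer. We use two facts.

* Each layer multiplies two affine functions of its input. The output is therefore a polynomial of degree at most $D=2^L$ in the input bits.
* If a polynomial $F$ in $r$ variables has degree less than $r$, then
$$\sum_{x\in\{0,1\}^r}(-1)^{x_1+\dots+x_r}F(x)=0. \tag{2}$$
Indeed, each monomial omits some variable, and flipping that variable cancels the monomial's contributions in pairs.

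**Proof of Theorem 3.3(a).** The polynomials of degree at most $D$ in $d$ variables form a space of dimension at most $(d+1)^D$. Suppose $n>(d+1)^D$. Then the evaluations at $e(1),\dots,e(n)$ are linearly dependent, so some nonzero $\lambda\in\mathbb R^n$ satisfies
$$\sum_{i=1}^n\lambda_i\,Q(e(i))=0\qquad\text{whenever }\deg Q\le D .$$
Give key $i$ the value $a$ if $\lambda_i>0$, and the value $b$ otherwise. With these pairs fixed, the output minus $1/2$ is a polynomial $Q$ of degree at most $D$ in the $d$ query bits.

Correctness gives $\lambda_iQ(e(i))=|\lambda_i|/2$ for every $i$. The sum is therefore positive, a contradiction. Hence $n\le(d+1)^D$. ∎

**Proof of Theorem 3.3(b).** For $v\in\{a,b\}$ and $x\in\{0,1\}^n$, let the $i$-th pair be $(a,v)$ if $x_i=1$ and $(b,b)$ if $x_i=0$. Let the query be $a$. For fixed $v$ the input bits are affine in $x$, so the output $P_v(x)$ has degree at most $D$.

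Put $F=P_a-P_b$. At $x=0$ the two inputs coincide, so $F(0)=0$. At every other $x$ the correct answer is $v$, so $F(x)=1$. The alternating sum of $F$ is therefore $-1$, and (2) forces $D\ge n$. ∎

**Proof of Theorem 3.4.** Let $\tau$ be the affine map. For $x,y\in\{0,1\}^m$ and $w\in\{0,1\}$, let the first key be $\tau(x)$, the first value be $w\,e(a)+(1-w)\,e(b)$, and the second query be $\tau(y)$. Fix all other tokens. The input bits are affine in $(x,y,w)$.

The second query sees only the first triple. Its output is therefore $1$ if $x=y$ and $w=1$, and $0$ otherwise. These $2^m$ points all have odd parity, so the alternating sum of the output is $-2^m\ne0$. By (2), $D\ge2m+1$. ∎

## References

[1] S. Arora, S. Eyuboglu, M. Zhang, A. Timalsina, S. Alberti, D. Zinsley, J. Zou, A. Rudra, C. Ré. Simple linear attention language models balance the recall-throughput tradeoff. ICML 2024. arXiv:2402.18668.

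[2] S. Arora et al. Zoology: Measuring and improving recall in efficient language models. arXiv:2312.04927, 2023.

[3] K. Wen, X. Dang, K. Lyu. RNNs are not Transformers (yet): The key bottleneck on in-context retrieval. arXiv:2402.18510, 2024.

[4] S. Bhattamishra, M. Hahn, P. Blunsom, V. Kanade. Separations in the representational capabilities of Transformers and recurrent architectures. arXiv:2406.09347, 2024.

[5] S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. ICML 2024. arXiv:2402.01032.

[6] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Computational Complexity* 8, 1999.

[7] A. Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS 1999. arXiv:quant-ph/9904093.

[8] T. Haris, K. Onak. Compression barriers for autoregressive Transformers. arXiv:2502.15955, 2025, Appendix D.

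[9] T. Roughgarden. Communication complexity (for algorithm designers). arXiv:1509.06257, 2015, Section 2.4.

[10] T. S. Jayram, R. Kumar, D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory of Computing* 4, 2008.

[11] Y. Zhou. The impossibility triangle of long-context modeling. arXiv:2605.05066, 2026.

[12] J. Wang, L. Brunswic, B. Sengupta. What exact recall costs, and what it misses. arXiv:2612.13325, 2026.

[13] P. Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse* 9, 2000.

[14] S. Zamora. Certification of non-stabilizerness in multi-qubit systems via worst-case random access codes. arXiv:2611.26705, 2026, Appendix B.

[15] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability* 6, 1978.

[16] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4, 1994.
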